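# The Parallel Complexity of Growth with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Eden-type growth on graphs of bounded degree. A vacant site with $j\ge1$ occupied neighbors is added with weight $r(j)$, where $r$ is a fixed nondecreasing sequence of positive integers. The known fast parallel algorithms for Eden growth use a representation by minimum weight paths, which these rules need not have. We show that if $r(j)/j$ is strictly decreasing, the entire growth history can be sampled exactly in expected polylogarithmic time with polynomially many processors. If $r(j)/j$ is only nonincreasing, as it is for every concave rule, polylogarithmic time suffices with quasi-polynomially many processors. The first result comes from a theorem about circuits. Fix any wiring of two-input gates and any input, and make each gate independently an OR with a fixed probability $p\neq1/2$ and an AND otherwise. The resulting circuit can be evaluated in expected polylogarithmic time with polynomially many processors. In the other direction, for every rational $\nu>1$, sampling growth with weights $j^\nu$ is **P**-hard on directed multigraphs with unbounded degree and site-dependent mobilities.

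## 1 Introduction

A growth model is specified one particle at a time, but its clusters need not be produced that way. Machta and Greenlaw [1] showed that Eden growth, invasion percolation, ballistic deposition and restricted solid-on-solid growth can be sampled in polylogarithmic (*polylog*) time with polynomially many processors. They proposed parallel time as a test of whether a process depends essentially on its history. Machta later developed this idea into a measure of physical complexity called depth [2].

All the algorithms of [1] rest on minimum weight paths. For Eden growth, this reflects the fact that each new particle can be attributed to one earlier particle. The representation is fragile. If the attachment weight depends on the number of occupied neighbors, several neighbors may be jointly responsible for an attachment, and a history is no longer made of paths. One can still update distant sites concurrently [3], but the running time is then proportional to the physical duration of the growth. This leaves open whether small depth is a coincidence of special models or a property of a broad class.

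In this paper we show that an inequality can take the place of the path representation. The inequality is *diminishing returns*: a fraction $x$ of the occupied neighbors must supply at least a fraction $x$ of the attachment rate. On graphs of bounded degree, every monotone rule that satisfies it strictly has an exact polylog time sampler with polynomially many processors. When equality is allowed, we obtain polylog time with quasi-polynomially many processors. The exponents depend on the rule. On a larger class of networks, with unbounded degree, we show that every superlinear rational power law is **P**-hard to sample.

The key step is to regard the random list of attempted attachments as a monotone circuit. Evaluating monotone circuits is **P**-complete [4]. We prove that a constant bias toward OR in independently random gates removes this difficulty, however the circuit is wired. The consequences of a bounded number of true nodes can be tabulated. With high probability, a polylog number of rounds of table lookups then recovers every true node.

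The closest result on circuits that we know is that of Machta, DeDeo, Mertens and Moore [5]. They analyze circuits whose wiring is also random, and bound the parallel time by the depth at which all gates take the same value. That argument is unavailable for a lattice or an adversarial wiring. Diminishing returns is familiar from influence propagation [6, 7], and is a discrete relative of the KPP condition for reaction-diffusion equations. Zlatoš [8] showed that solutions of KPP equations are approximately determined by the separate evolutions of small pieces of the initial data. Our circuit estimates are similar in spirit, but they recover the random trajectory exactly.

We also borrow several tools. The random list is from [1], and the backward random walk is from the linear threshold model [6]. Combining transitive closure with single derivation steps goes back to the parallel evaluation of logic programs [9]. The analysis uses Russo's formula [10], sprinkling [11] and size-biasing along a path [12].

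Section 2 describes the model of computation and the basic algorithm. Section 3 defines the growth models and states the theorems. Section 4 contains the estimates on random circuits, and Section 5 applies them. Section 6 treats superlinear growth, and Section 7 discusses what remains open.

## 2 Parallel computation

### 2.1 The model

As in [1], we use the concurrent read, exclusive write P-RAM, whose processors can draw uniform random integers from a range of polynomial size. Our samplers always return an exact sample. Only their running time is random.

### 2.2 Circuits, closures and rounds

A *circuit* is a finite acyclic directed graph whose nodes are numbered in topological order. Nodes without parents are *sources*. Every other node $u$ has a *gate* $g_u$, a nondecreasing $\{0,1\}$-valued function of sets of parents with $g_u(\emptyset)=0$. For any set $A$ of nodes, $g_u(A)$ denotes the value on the parents lying in $A$.

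The *closure* $\mathrm{cl}(S)$ is the smallest superset of $S$ that contains every non-source node whose gate it satisfies. To evaluate the circuit is to compute $\mathrm{cl}(X)$, where $X$ is the set of true sources.

Fix an integer $k$. The *rounds* started from a set $Y^0$ are
$$
Y^{j+1}=Y^j\ \cup\ \{u: g_u(Y^j)=1\}\ \cup \bigcup_{S\subseteq Y^j,\ |S|\le k}\mathrm{cl}(S). \tag{1}
$$
Rounds are *monotone*: enlarging $Y^0$ or any gate enlarges every $Y^j$. They are also *causal*: the part of $Y^j$ up to node $u$ depends only on the gates and the part of $Y^0$ up to $u$.

### 2.3 The parallel closure algorithm

The following algorithm evaluates a circuit with $n$ nodes.

> **Parallel Closure Algorithm**
> **begin**
> 1. For $S=X$ and for every nonempty set $S$ of at most $k$ nodes, in parallel, set $C(S)\leftarrow S$.
> 2. While $C(X)$ satisfies the gate of a node outside $C(X)$, do for all $S$ in parallel
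> $$C(S)\leftarrow C(S)\cup\{u:g_u(C(S))=1\}\cup\bigcup_{S'\subseteq C(S),\ 1\le|S'|\le k}C(S').$$
> 3. Output $C(X)$.
>
> **end.**

At all times $C(S)\subseteq\mathrm{cl}(S)$. The algorithm therefore halts with the correct answer after at most $n$ iterations. For bounded fan-in, an iteration takes $O(k\log n)$ time with $n^{2k+O(1)}$ processors.

A circuit is *layered* if every edge goes from one layer to the next. Inserting copy gates makes any circuit layered and at most squares its size. For a set $S$ and a layer $m$, let $S[m]$ consist of the nodes of $\mathrm{cl}(S)$ in layer $m$ and the nodes of $S$ in higher layers.

**Lemma 1.** *Consider a layered circuit. Suppose that for every $S$ in the table and every $m$, $J$ rounds started from $S[m]$ produce $\mathrm{cl}(S[m])$. Then the algorithm halts within $1+J\lceil\log_2 n\rceil$ iterations.*

*Proof.* Call the table $\tau$-exact if each $C(S)$ contains all nodes of $\mathrm{cl}(S)$ that are at most $\tau$ layers above the lowest layer meeting $S$. One iteration makes it 1-exact.

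Suppose it is $\tau$-exact. Fix $S$, and let $m$ be $\tau$ layers above its lowest layer. Then $S[m]\subseteq C(S)$. Up to layer $m+\tau$, the rounds from $S[m]$ use only closures of sets lying in layers $m,\dots,m+\tau$. The table already contains these closures up to layer $m+\tau$. Each iteration thus performs at least one round, and $J$ more iterations make the table $2\tau$-exact. ∎

## 3 Growth models defined on general graphs

### 3.1 Growth rules

Let $G$ be a directed graph without loops on $N$ sites. An undirected edge counts in both directions. Each site $i$ has a *rate function* $\rho_i$, a nondecreasing function from sets of its in-neighbors to $\{0,1,\dots,L\}$ with $\rho_i(\emptyset)=0$. Growth begins from a given cluster and repeats the following step.

> Add a vacant site $i$, chosen with probability proportional to $\rho_i(A_i)$, where $A_i$ is the set of its occupied in-neighbors.

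Growth stops when every vacant site has rate zero. The output is the *cluster ordering*, the list of sites in the order in which they were added. Equivalently, we may let $i$ become occupied at rate $\rho_i(A_i)$ in continuous time. The *Eden-type rules* are those with $\rho_i(A)=r(|A|)$. The Eden model of [1] has $r(j)=1$ for all $j\geq1$.

### 3.2 Diminishing returns

Let $f$ be a nondecreasing set function with $f(\emptyset)=0$. We say that $f$ has *margin* $\varepsilon\in[0,1]$ if, for every $B$ with $f(B)>0$, there is a probability vector $\pi$ on $B$ such that
$$
f(A)\ \ge\ f(B)\,\big[\varepsilon+(1-\varepsilon)\pi(A)\big]\qquad\text{for all }A\subseteq B\text{ with }\pi(A)>0. \tag{2}
$$
Margin zero is fractional subadditivity [13]. It holds for every nondecreasing submodular $f$: order $B$, and take $\pi$ proportional to the successive increments of $f$.

For an Eden-type rule of bounded degree, take $\pi$ uniform. The rule has margin zero if $r(j)/j$ is nonincreasing. It has a positive margin if $r(j)/j$ is strictly decreasing.

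### 3.3 Waiting time models

In a waiting time model, site $i$ is occupied at time $\min_j(t_j+\tau_{ji})$, where $t_j$ is the occupation time of the in-neighbor $j$. Occupation times are then weights of minimum weight paths [1].

Suppose such a model reproduces the continuous time dynamics of $\rho_i$. We allow arbitrary dependence among the waiting times of the bonds entering $i$. Then
$$\rho_i(A)=\lim_{s\downarrow0}s^{-1}\Pr\big[\min_{j\in A}\tau_{ji}\le s\big].$$
Inclusion-exclusion for the event that three waiting times are all at most $s$ gives $3r(1)-3r(2)+r(3)\ge0$.

The concave rule $r=(3,5,5,5)$ on the square lattice violates this inequality, and so do all nearby rules. They have no waiting time representation, but they do have a positive margin.

### 3.4 Results

**Theorem 1.** *Fix $d$ and $\varepsilon>0$. Consider circuits with $n$ nodes and fan-in at most $d$, with arbitrary wiring and input. Let $g_u(A)=1$ exactly when $\theta_u\le f_u(A)$. Here each $f_u$ has values in $[0,1]$ and margin $\varepsilon$, and the $\theta_u$ are independent and uniform on $(0,1]$, drawn after the wiring and input are fixed. A deterministic algorithm evaluates the circuit with polynomially many processors in expected polylog time.*

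A two-input gate that is OR with probability $p>1/2$, and AND otherwise, has this form with margin $2p-1$. Interchanging true and false covers $p<1/2$.

**Theorem 2.** *Fix $d$ and $\varepsilon>0$. Suppose all in-degrees are at most $d$, every rate function has margin $\varepsilon$, and $L$ is polynomially bounded in $N$. Then the cluster ordering can be sampled exactly, from any initial cluster, in expected polylog time with polynomially many processors.*

**Theorem 3.** *Fix $d$ and $L$. Suppose $G$ is undirected with degree at most $d$, and every rate function has margin zero. Then the cluster ordering can be sampled exactly, from any initial cluster, in expected polylog time with $N^{O(\log^3N)}$ processors.*

For the last theorem we allow multiple edges and unbounded degree. In a *$\nu$-network*, a vacant site $i$ that receives $j$ edges from occupied sites has rate $\lambda_i j^\nu$. The *mobilities* $\lambda_i$ and the edge multiplicities are polynomially bounded integers.

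**Theorem 4.** *Fix a rational $\nu>1$. Suppose the cluster ordering of $\nu$-networks grown from one seed can be sampled to total variation error $1/10$, in polylog time with polynomially many processors. Then every problem in **P** has a bounded-error randomized algorithm with such resources.*

At $\nu=1$ these networks are waiting time models with independent exponential bond weights. The method of [1] then supplies such a sampler, so Theorem 4 cannot be extended to $\nu=1$ unless its conclusion holds outright.

## 4 Random monotone circuits

Throughout this section the gates are independent, and each gate is true when all its parents are. Rounds start from the set of all sources. Every node is therefore true, and the question is how many rounds are needed to establish this.

### 4.1 A class of gates preserved by conditioning

We use two kinds of gate.

- The *threshold gate* with probability vector $w$ is true on $A$ when $w(A)\ge\theta$, where $\theta$ is uniform on $(0,1]$.
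- The *disjunction* of a nonempty set $E$ of parents is true on $A$ when $A\cap E\ne\emptyset$. The disjunction of all the parents is called OR.

A circuit belongs to $\mathcal C(b)$ if each gate is a mixture of threshold gates and disjunctions, in which every nonempty set $E$ of parents has probability at least $b$ of supplying the disjunction.

Let $B_0\subsetneq B_1$ be sets of parents. Condition such a gate on $g(B_0)=0$ and $g(B_1)=1$, and consider the gate $A\mapsto g(A\cup B_0)$ on $B_1\setminus B_0$. A threshold gate remains a threshold gate, with renormalized weights. A disjunction remains a disjunction. The probability of each $E\subseteq B_1\setminus B_0$ can only increase. Hence **the class $\mathcal C(b)$ is preserved by this conditioning**.

The event $\mathrm{cl}(S)=Q$ says that $g_u(Q)=1$ for $u\in Q\setminus S$, and that $g_u(Q)=0$ for non-sources outside $Q$. These conditions concern separate gates. Given this event, the circuit induced on $Q$, with the nodes of $S$ made into sources, is therefore again in $\mathcal C(b)$.

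Fix an integer $q\ge2$, put $\alpha=1-1/q$, and suppose $b\ge1/q$. Each gate is OR with probability $1/q$, and is otherwise a gate $g'_u$ satisfying
$$\Pr[g'_u(A)=1]\ge\pi_u(A)$$
for some probability vector $\pi_u$. To obtain $\pi_u$, average the weight vectors in the remaining mixture, assigning to a disjunction the uniform vector on $E$. Since $1/q+\alpha x\ge x^\alpha$, we have
$$
\Pr[g_u(A)=1]\ge\pi_u(A)^\alpha\ge\pi_u(A). \tag{3}
$$
The *walk* from a node $v$ moves from $u$ to its parent $p$ with probability $\pi_u(p)$, and stops at a source. It is independent of the gates.

**Lemma 2.** *Let $0<\beta\le1$, and suppose $\Pr[g_u(A)=1]\ge\pi_u(A)^\beta$ for all $u$ and $A$. If $S$ is a set of sources and the walk from $v$ ends in $S$ with probability $\omega_v$, then $\Pr[v\in\mathrm{cl}(S)]\ge\omega_v^\beta$.*

*Proof.* The claim is clear for sources. Let $I_p$ indicate that $p\in\mathrm{cl}(S)$. The gate $g_u$ is independent of the indicators of its parents. The reverse Minkowski inequality and induction give
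$$
\Pr[I_u=1]\ge \mathbb E\Big(\sum_p\pi_u(p)I_p\Big)^{\beta}
\ge\Big(\sum_p\pi_u(p)\Pr[I_p=1]^{1/\beta}\Big)^{\beta}\ge\omega_u^\beta. \qquad ∎
$$

### 4.2 One source often suffices

**Lemma 3.** *For every circuit in $\mathcal C(1/q)$ and every node $v$, with probability at least $1/q$ there is a source $y$ such that $v\in\mathrm{cl}(\{y\})$.*

*Proof.* Give each gate an independent switch that is on with probability $s$. The gate is OR when its switch is on, and $g_u'$ otherwise. Let $Y$ be the union of the closures of single sources, and let $\varphi(s)=\Pr[v\in Y]$. This event is increasing in the switches. By Russo's formula, $(1-s)\varphi'(s)$ is the expected number of switches that are off and pivotal for it.

Proceed in topological order, revealing the switch and gate of a node only if it has a parent in $Y$. This determines $Y$. Suppose $v\notin Y$, and let $\partial$ be the set of nodes outside $Y$ that have a parent in $Y$.

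Delete $Y$ and make the nodes of $\partial$ sources. None of the remaining gates has been revealed. The walk from $v$ ends in $\partial$. By Lemma 2 with $\beta=1$, the conditional expected number of $w\in\partial$ with $v\in\mathrm{cl}(\{w\})$ is at least one.

The switch of every such $w$ is off. Turning it on puts $w$, and hence $v$, in the closure of a single source. These switches are therefore pivotal, and $(1-s)\varphi'(s)\ge1-\varphi(s)$. Integrating gives $\varphi(s)\ge s$. Take $s=1/q$. ∎

### 4.3 Marked nodes

We would like to apply Lemma 3 repeatedly to the nodes not yet established. The difficulty is that some of these nodes need help from parents established earlier, and a tabulated closure does not include that help.

To account for this, we allow some non-source nodes to be *marked*. In *marked rounds*, the closures in (1) may not add a marked node that is absent from $S$. Marked nodes can still enter through the middle term of (1). We use two pieces of notation.

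- $F(b,J)$ is the supremum of $\Pr[v\notin Y^J]$ over unmarked circuits in $\mathcal C(b)$ and their nodes $v$.
- $M(b,h,J)$ is the assertion that $\Pr[v\in Y^J]\ge1/q$ in marked rounds, for every circuit in $\mathcal C(b)$ with at most $h$ marks and every node $v$.

**Lemma 4.** *Let $b\ge1/q$.*

*(a) If $k>h$, then $M(b,h,2h+1)$ holds.*

*(b) If $F(b,J)\le1/(2h+2)$, then $M(b,h,(h+1)(J+1))$ holds.*

*Proof.* (a) Suppose $v\in\mathrm{cl}(\{y\})$ for a source $y$. Let $u_1<u_2<\cdots$ be the marked nodes in this closure. The marked closure of $\{y,u_1,\dots,u_{i-1}\}$ contains every node of $\mathrm{cl}(\{y\})$ that precedes $u_i$. By induction $u_i\in Y^{2i}$, and then $v\in Y^{2h+1}$. Now apply Lemma 3.

(b) Make all marked nodes $u_1<u_2<\cdots$ sources, and let $Z^j$ be the rounds of the resulting unmarked circuit. The gate $g_{u_i}$ is independent of these rounds. By (3),
$$
\Pr[g_{u_i}(Z^J)=0]\le\mathbb E\,[1-\pi_{u_i}(Z^J)]\le F(b,J).
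$$
So with probability at least $1/2$, the set $Z^J$ contains $v$ and satisfies every marked gate.

Assume this event. If $u_1,\dots,u_{i-1}\in Y^j$, causality puts all nodes of $Z^J$ that precede $u_i$ in $Y^{j+J}$. Hence $u_i\in Y^{j+J+1}$. After the last marked node is established, $J$ more rounds establish $v$. ∎

### 4.4 Amplification

The next lemma spends a small amount of bias to turn a constant probability of success into a high probability.

**Lemma 5.** *Let $b\ge1/q$, let $t\ge2$ be an integer, and put $h=t^{2q+2}$. If $M(b,h,J)$ holds, then*
$$F\big(b+1/t,\ t^{2q}(J+1)\big)\le e^{-t/(8q)}.$$

*Proof.* Put $\ell=t^2$ and $\eta=\ell^{-q}$. Then $h=\ell/\eta$ and $\eta^\alpha=\eta\ell\le1$.

A *sprinkling* hits each node independently with probability $\eta$ and replaces its gate by OR. A sequence of $t^{2q-1}$ sprinklings hits a given node with probability at most $1/t$. Any circuit in $\mathcal C(b+1/t)$ is therefore, in distribution, the result of $t^{2q-1}$ sprinklings, with the initial and all intermediate circuits in $\mathcal C(b)$.

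Let $\Gamma\in\mathcal C(b)$, and let $\Gamma'$ result from one sprinkling. We will show that for every $j$,
$$
\Pr[v\notin Y^{j+J+1}(\Gamma')]\le\Big(1-\frac{\eta\ell}{8q}\Big)\Pr[v\notin Y^j(\Gamma)]. \tag{4}
$$
Iterating (4) proves the lemma, since $t^{2q-1}\eta\ell=t$.

*The residual circuit.* Condition on $Y=Y^j(\Gamma)$ and on $D=\{u\notin Y:g_u(Y)=1\}$, and suppose $v\notin Y$. A gate outside $Y\cup D$ vanishes on every subset of $Y$. Replacing it by any other gate with that property changes none of $Y^0,\dots,Y^j$. So these gates remain independent, and each is conditioned only on $g_u(Y)=0$.

Let $R$ be the circuit on the complement of $Y$ with sources $D$ and gates $A\mapsto g_u(A\cup Y)$. By Section 4.1, it belongs to $\mathcal C(b)$. A non-source of $R$ that has a parent in $Y$ is an *obstacle*. The obstacles and the nodes of $D$ are the *boundary nodes*.

Let $w_1,w_2,\dots$ be the boundary nodes met by the walk in $R$ from $v$. This sequence ends in $D$. Call a boundary node *heavy* if it occurs among $w_1,\dots,w_\ell$ with probability at least $\eta$, and *light* otherwise. There are at most $\ell/\eta=h$ heavy nodes.

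*Using the sprinkling.* Call a boundary node *active* if it lies in $D$ or is hit by the sprinkling. All active nodes belong to $Y^{j+1}(\Gamma')$. Given the active set, let $W$ be the probability that the walk meets an active node before it meets any inactive light obstacle.

In $R$, make all active obstacles and all light obstacles sources. Let $Q$ be the closure of the active set in this circuit. By Lemma 2 and (3), $v\in Q$ with conditional probability at least $W^\alpha$.

Given $Q$, the circuit induced on $Q$ is in $\mathcal C(b)$. Mark its remaining obstacles. They are all heavy, so there are at most $h$ marks. If $v\in Q$, the hypothesis shows that $J$ marked rounds establish $v$ with probability at least $1/q$.

Each marked round is matched by a round of $\Gamma'$. Indeed, marked closures use only gates with no parent in $Y$, and single steps can use $Y$, which is already established. To prove (4), it remains to show that
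$$\mathbb E\,W^\alpha\ge\eta\ell/8. \tag{5}$$

*Case 1: with probability at least $1/2$, no light node occurs among the first $\ell$ boundary nodes.* Such a walk either reaches $D$ by then or passes $\ell$ distinct obstacles. In either case it meets an active node by then with probability at least $1-(1-\eta)^\ell\ge\eta\ell/2$. Hence $\mathbb E W^\alpha\ge\mathbb EW\ge\eta\ell/4$.

*Case 2: otherwise.* For a light node $w$, let $x_w$ be the probability that $w$ is the first light node met and occurs among $w_1,\dots,w_\ell$. Then $x_w<\eta$ and $1/2\le\sum_wx_w\le1$.

Let $\xi_w$ indicate that the sprinkling hits $w$, and put $W_0=\sum_wx_w\xi_w$. We have $W\ge W_0$, $\mathbb EW_0\ge\eta/2$ and $\mathbb EW_0^2\le2\eta^2$. Hölder's inequality gives
$$
\mathbb EW_0^\alpha\ge\frac{(\mathbb EW_0)^{2-\alpha}}{(\mathbb EW_0^2)^{1-\alpha}}\ge\frac{\eta^\alpha}8=\frac{\eta\ell}8 .
$$
This proves (5). ∎

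**Proposition 6.** *For every $b\in(0,1]$ there are integers $k$ and $c$ such that $F(b,t^c)\le e^{-t}$ for all integers $t\ge2$.*

*Proof.* Take $q=\lceil2/b\rceil$. Put $t_i=t_0^{2^i}$ and $h_i=t_i^{2q+2}$. Choose $t_0$ so large that $\sum_i1/t_i\le1/q$ and
$$e^{-t_i/(8q)}\le1/(2h_{i+1}+2)\quad\text{for all }i.$$
Set $k=h_0+1$, $b_0=1/q$ and $b_{i+1}=b_i+1/t_i$. Every $b_i$ is at most $b$.

Lemma 4(a) gives $M(b_0,h_0,J_0)$ with $J_0=2h_0+1$. If $M(b_i,h_i,J_i)$ holds, Lemma 5 gives
$$
F\big(b_{i+1},t_i^{2q}(J_i+1)\big)\le e^{-t_i/(8q)}. \tag{6}
$$
Lemma 4(b) then gives $M(b_{i+1},h_{i+1},J_{i+1})$ with $J_{i+1}\le t_i^{6q+7}J_i$. Since $t_0t_1\cdots t_{i-1}\le t_i$, we obtain $J_i\le J_0t_i^{6q+7}$.

Given $t$, apply (6) with the first $i$ such that $t_i\ge8qt$. This index satisfies $t_i\le\max\{t_0,(8qt)^2\}$, so the number of rounds is bounded by a fixed power of $t$. ∎

The bound does not depend on the size or depth of the circuit.

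### 4.5 Small bias

For Theorem 3 we need an estimate that remains useful when the bias tends to zero. Larger tables provide one.

**Lemma 7.** *Consider a circuit with $n$ nodes. Suppose each gate is OR with probability $\varepsilon$, and is otherwise a threshold gate whose weights $\pi_u(p)$ are all at least $\mu>0$. If $k>K$, then with probability at least $1-n^2(1+\varepsilon\mu)^{-K}$ every node belongs to $Y^{2K+1}$.*

*Proof.* Draw a threshold $\theta_u$ at every gate, including the OR gates. We define a number $V(u)$ and a path $\gamma(u)$ from a source to $u$. At a source, $V=0$ and the path is trivial.

At any other node $u$, order the parents by increasing $V$, breaking ties by node number. Let $p$ be the first parent at which the cumulative weight reaches $\theta_u$. Extend $\gamma(p)$ by $u$ to obtain $\gamma(u)$. Set $V(u)=V(p)$ if all parents of $u$ lie in $\mathrm{cl}(\gamma(p))$, and $V(u)=V(p)+1$ otherwise.

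Let $S(u)$ consist of the source of $\gamma(u)$ and the nodes on $\gamma(u)$ at which $V$ increases. Then $|S(u)|=V(u)+1$, and by induction $\gamma(u)\subseteq\mathrm{cl}(S(u))$.

We claim that if $V(u)\le K$, then $S(u)\subseteq Y^{2V(u)}$, and hence $u\in Y^{2V(u)+1}$. If $V$ does not increase at $u$, this follows from the claim for $p$. If it does, the parents up to $p$ in the chosen order lie in $Y^{2V(p)+1}$ and satisfy the gate. So $u\in Y^{2V(u)}$, and the claim follows.

It remains to bound $V(v)$. For a fixed path $\gamma$ from a source to $v$, let $\omega(\gamma)$ be the product of its edge weights. Let $\kappa(\gamma)$ count its nodes that have a parent outside $\mathrm{cl}(\gamma)$. Both $\mathrm{cl}(\gamma)$ and $\kappa(\gamma)$ depend only on the gates off $\gamma$, and $V(v)=\kappa(\gamma(v))$.

Given the gates off $\gamma$ and all earlier gates, a node $u$ on $\gamma$ selects the parent $p$ with probability $\pi_u(p)$. So, with $\lambda=1+\varepsilon\mu$,
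$$
\mathbb E\lambda^{V(v)}=\sum_\gamma\omega(\gamma)\,\mathbb E\lambda^{\kappa(\gamma)}. \tag{7}
$$

Now fix a source $y$. If $v\in\mathrm{cl}(\{y\})$, walk backward from $v$, choosing among the parents in this closure with probabilities proportional to $\pi_u$. Consider a path $\gamma$ from $y$ to $v$, and note that $\gamma\subseteq\mathrm{cl}(\{y\})$ implies $\mathrm{cl}(\{y\})=\mathrm{cl}(\gamma)$. Given the gates off $\gamma$, the probability that this walk is defined and follows $\gamma$ is
$$
\omega(\gamma)\prod_{u\in\gamma\setminus\{y\}}\frac{\varepsilon+(1-\varepsilon)x_u}{x_u}\ \ge\ \omega(\gamma)\lambda^{\kappa(\gamma)},
\qquad x_u=\pi_u(\mathrm{cl}(\gamma)).
$$
The paths from $y$ therefore contribute at most one to (7), and $\mathbb E\lambda^{V(v)}\le n$. Markov's inequality and a union bound finish the proof. ∎

## 5 Fast parallel algorithms for growth models

### 5.1 Evaluating random circuits

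*Proof of Theorem 1.* Make the circuit layered, and let $n$ denote its new size. Copy gates have every margin. We verify the hypothesis of Lemma 1.

Fix $S$ and $m$, and condition on $\mathrm{cl}(S)=Q$. Consider the nodes of $Q$ in layers $m$ and above, with sources $S[m]$. Their gates are conditionally independent.

At a non-source $u$, let $B$ be the set of parents in $Q$. The variable $\theta_u/f_u(B)$ is conditionally uniform on $(0,1]$. By (2), the gate dominates one on the support of $\pi$ that is OR with probability $\varepsilon$ and a threshold gate otherwise. Weaken this OR to the disjunction of a uniformly chosen nonempty subset. The result is a circuit in $\mathcal C(\varepsilon2^{-d})$.

Take $k$ and $c$ from Proposition 6 for this class, and put $t=\lceil(k+6)\ln n\rceil$. A given node is missed after $t^c$ rounds with probability at most $n^{-k-6}$. Take a union bound over $S$, $m$ and the node. With probability at least $1-n^{-2}$, Lemma 1 applies with $J=t^c$.

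The closure algorithm never takes more than $n$ iterations. Its expected running time is therefore polylog, and it uses $n^{2k+O(1)}$ processors. ∎

### 5.2 Growth with a positive margin

The following algorithm samples the cluster ordering.

> **Parallel Growth Algorithm**
> **begin**
> 1. Put $T=2N^2L$. For $1\le m\le T$, independently choose a uniform site $v_m$ and a uniform integer $z_m\in\{1,\dots,L\}$.
> 2. Build a layered circuit with nodes $[i,m]$, $0\le m\le T$. Node $[i,m]$ is true if $[i,m-1]$ is true. It is also true if $i=v_m$ and $z_m\le\rho_i(A)$, where $A$ is the set of in-neighbors that are true in layer $m-1$.
> 3. Evaluate the circuit by the Parallel Closure Algorithm, with the current cluster as the true nodes of layer 0.
> 4. Sort the new sites by the layer in which they first become true, and append them to the ordering.
> 5. If some vacant site still has a positive rate, return to Step 1.
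>
> **end.**

*Proof of Theorem 2.* An entry of the list adds the vacant site $i$ with probability $\rho_i(A_i)/(NL)$. The accepted entries therefore have exactly the required distribution. While growth is possible, an entry is accepted with probability at least $1/(NL)$. By Markov's inequality, each pass completes the growth with probability at least $1/2$.

Condition on the sites $v_m$. Every gate is a copy gate except those at the nodes $[v_m,m]$. These have the form in Theorem 1, with $f(A)=1$ if $[v_m,m-1]\in A$, and $f(A)=\rho_{v_m}(A)/L$ otherwise.

This function has margin $\varepsilon$. If $B$ contains $[v_m,m-1]$, put all the mass of $\pi$ on that node. Otherwise use the vector supplied by the rate function. Theorem 1 now bounds the expected time of each pass. ∎

### 5.3 Growth with margin zero

At margin zero, a single attempt to add a site need not have any bias. However, a site is sometimes tried twice before any of its neighbors is tried, and the two attempts together do have a bias.

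*Proof of Theorem 3.* We use the same algorithm with $k=\Theta(\log^3N)$. Only finitely many rate functions are possible, up to relabeling. Fix the vectors $\pi$ in (2) for each of them, and let $\mu>0$ be the smallest positive entry.

We first prove the following claim.

> From any fixed set $Z$ of nodes in one layer, $O(\log^3N)$ rounds produce $\mathrm{cl}(Z)$ with probability at least $1/2$.

*Runs.* Generate the sites of the subsequent list by independent Poisson clocks of rate $\delta=1/(10d)$, one at each site. Divide time into unit windows. Polynomially many windows contain the required $T$ entries with probability at least $0.99$. By causality, it is harmless to extend the circuit to the end of these windows.

In each window, split the sites that ring into connected components of $G$. The rings in a component, in time order, form a *word* whose letters are sites. At most $(ed)^s$ connected sets of size $s$ contain a given site, and $ed\delta<1$. So with probability at least $0.99$, all components have $O(\log N)$ sites and each site rings $O(\log N)$ times per window. On this event every word has length at most some $\Lambda=O(\log^2N)$.

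A *run* is a maximal block of equal letters in a word. No neighbor of a site is tried during one of its runs. Different components of a window do not interact.

Condition on the components, on the sequence of sites of the runs in each word, and on which runs add their site to the cluster grown from $Z$. This fixes the set of occupied neighbors at every run. The words remain independent. Within one word, the run lengths $a_1,a_2,\dots$ have probability proportional to
$$
\frac{\delta^{a_1+a_2+\cdots}}{(a_1+a_2+\cdots)!}\prod_j\mathcal L_j(a_j),
$$
where $\mathcal L_j$ is the likelihood of the outcome of run $j$.

Consider an *adding* run, with occupied neighbors $B$, and put $p=\rho(B)/L$. Its likelihood $\mathcal L_j(a)=1-(1-p)^a$ is nondecreasing in $a$. Compare $a_j=1$ with $a_j=2$. Given all other lengths, $a_j\ge2$ has probability at least $\delta/(\Lambda+2)$, provided the other lengths in its word sum to less than $\Lambda$.

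Reveal the indicators of $a_j\ge2$ for the adding runs one at a time. Suppose the conditional probability that some word is longer than $\Lambda$ is at most $1/2$. Then the next indicator equals one with probability at least $\beta=\delta/(2\Lambda+4)$. By the maximal inequality for martingales, this supposition ever fails with probability at most $0.02$. Outside that event, the indicators dominate independent Bernoulli variables of mean $\beta$.

*The circuit of added sites.* Given all lengths, the adding runs define independent gates. Such a gate is true on $A\subseteq B$ if the run would also have added its site with only the neighbors in $A$ occupied. It is decided by comparing one random variable, the least $z_m$ in the run, with $\rho(A)$.

Put $x=\pi(A)$, so that $\rho(A)/L\ge xp$. For a run of length $a$, the gate is true on $A$ with probability at least
$$
\frac{1-(1-xp)^a}{1-(1-p)^a}
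=x\,\frac{\sum_{i<a}(1-xp)^i}{\sum_{i<a}(1-p)^i}.
$$
This expression equals $x$ at $a=1$ and is nondecreasing in $a$. For $a\ge2$ and $x>0$ it is at least
$$x+x(1-x)p/2\ \ge\ x+(1-x)\mu/(2L).$$
Outside the exceptional event, the gates therefore dominate those of Lemma 7 with $\varepsilon=\beta\mu/(2L)=\Omega(\log^{-2}N)$. With probability at least $0.9$, that lemma establishes all added sites in $O(\log^3N)$ rounds.

Identify an added site with its node at the last step of its adding run, and an initially occupied site with its node in $Z$. Since $k\ge d$, each round of the circuit of sites is matched by a round of the layered circuit. Every other node of $\mathrm{cl}(Z)$ lies in the closure of at most $d$ of these nodes, so one further round suffices. This proves the claim.

*Reducing the failure probability.* Fix a set $S$ in the table and a layer $m$. Apply the claim to the part of $\mathrm{cl}(S)$ in layer $m$. End this attempt at the first higher layer that meets $S$ or contains a node missed by the rounds. One more round completes that layer, and we begin a new attempt there.

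By causality, the ending layer is a stopping time for the list. Each attempt therefore ends with a miss with conditional probability at most $1/2$. At most $k+1$ attempts end without a miss.

Let $n=N(T+1)$. By a Chernoff bound, $O(k\log n)$ attempts suffice except with probability $n^{-k-6}$. A union bound over $S$ and $m$ verifies the hypothesis of Lemma 1 with polylog $J$. The proof concludes as for Theorems 1 and 2. ∎

## 6 Superlinear growth

We reduce from the monotone circuit value problem [4]. Truth values will be represented by occupation times, with true signals arriving slightly before false ones.

*Proof of Theorem 4.* Add to the given circuit its De Morgan dual, so that there are two outputs and exactly one is true. Pad it so that layers of two-input AND gates alternate with layers of two-input OR gates. Let $n$ be the resulting size. Put $a=n^{-2}$ and $m=n^c$, with $c$ a sufficiently large constant depending on $\nu$.

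We work in continuous time. The elements below are connected acyclically, so each can be analyzed given the occupation times of its inputs. Every estimate holds with probability $1-O(n^{-10})$, by Chebyshev's or Markov's inequality.

*Inputs and OR gates.* True inputs are wired to the seed. False inputs are wired to the end of a directed path of $m$ sites leaving the seed, each with mobility $m/a$. That end is occupied at time $a+O(a^2)$. An OR gate is one site of mobility $m$ with an edge from each input. It is occupied within $O(a^2)$ of its earlier input.

*The timer.* Take $m^4$ sites of mobility $m^{-3-\nu}$. Each receives one edge from each of the others, and $m$ edges from each of two inputs. An exit site of mobility $m^{-3\nu}$ receives an edge from all $m^4$ sites. When $u$ inputs and $y$ of these sites are occupied, $y$ increases at rate
$$
m\,(1-y/m^4)\,(u+y/m)^\nu .
$$

Suppose the inputs are occupied at times $t_1\le t_2\le t_1+2a$. Between these times the rate is $m(1+O(a))$ as long as $y\le3am$. Hence
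$$y(t_2)=m(t_2-t_1)+O(ma^2).$$

The further time needed to reach $y=m^2$ is a sum of independent exponential variables. Its variance is $O(1/m)$, and its mean is
$$
\tau-2^{-\nu}y(t_2)/m+O(a^2),\qquad \tau=\int_0^\infty(2+z)^{-\nu}\,dz<\infty .
$$
Going from $m^2$ to $m^4/2$ takes expected time $O(m^{1-\nu})$. The exit site has rate at most $m^{-\nu}$ before $y$ reaches $m^2$, and at least $(m/2)^\nu$ after $y$ reaches $m^4/2$. It is therefore occupied at time
$$
\tau+w\max(t_1,t_2)+(1-w)\min(t_1,t_2)+O(a^2),\qquad w=1-2^{-\nu}>\tfrac12. \tag{8}
$$

*AND gates.* Arrange timers in a triangle with an odd number $D$ of rows. Each timer reads two adjacent entries of the row below. Of the $D+1$ entries under the bottom row, the left half are wired to one input and the right half to the other.

Ignore the constants $\tau$ and the errors for the moment. The apex value is at most the later input time. By (8), each timer's value is at least the average that gives weight $w$ to either chosen parent.

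So the apex value is at least the expected bottom value seen by a walk that steps toward the side of the later input with probability $w$. This walk ends in the other half with probability $e^{-\Omega(D)}$. For a suitable $D=O(\log n)$, the triangle computes the maximum of its input times to within $O(a^2)$.

*Reading the answer.* The ideal maps are nonexpansive in the maximum norm, so errors add along paths. The total error is $O(nDa^2)=o(a)$. Inductively, the inputs of every timer differ by at most $2a$, as (8) requires.

Up to a common offset in each layer, true gates are occupied at time $o(a)$ and false gates at time $a+o(a)$. With probability $1-o(1)$, the true output therefore precedes the false one in the cluster ordering.

Finally, round the mobilities to relative accuracy $1/m$ and multiply them by a common factor, so that they become polynomially bounded integers. The rounding is absorbed by the error terms, and the common factor does not affect the ordering. The network has polynomial size and can be constructed in **NC**. One sample of its ordering decides the circuit with bounded error. ∎

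## 7 Discussion

For monotone growth of bounded degree, small parallel depth does not depend on an exact mapping to paths. It holds throughout the class of rules with diminishing returns, including rules for which no waiting time model exists. The algorithm follows the defining random list exactly. Although monotone circuits are hard in the worst case, the circuits produced by these rules are easy with high probability.

Several limitations remain.

- The exponents in Theorems 1 and 2 grow as the margin shrinks, so these are classification results rather than practical algorithms.
- At margin zero we have not obtained polynomially many processors in general, although special cases such as $r(j)=j$ are waiting time models.
- Theorem 1 does not cover AND and OR gates of exactly equal probability.
- Theorem 4 uses unbounded degree and unequal mobilities. It does not show that weakly superlinear growth is hard on a lattice.

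The conjecture of [1] that diffusion-limited aggregation has no fast parallel sampler is not settled here. In that model a new particle lowers the growth rates elsewhere by screening them, so the monotonicity used throughout Section 4 fails.
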